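\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\nD}[1]{\Vert #1\Vert_D}
\newcommand{\ip}[2]{\langle #1,#2\rangle_D}

\title{Manipulating Temporal Difference Learning:\\ A One-Step Proof of the Bounds on Stealthy Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Huang and Zhu on TD($\lambda$) learning with falsified cost signals. The theorem states that a stealthy attack moves the learned approximation by at most $1/(1-\alpha)$ times the size of the attack, where $\alpha$ is the discount factor, and it bounds the resulting approximation error. We derive both statements from a single one-step identity, with no contraction estimate for the multistep Bellman operator and no appeal to the classical error bound for TD($\lambda$). The same computation lowers the classical approximation factor to $(1-\alpha^2\lambda)/\sqrt{(1-\alpha^2)(1-\alpha^2\lambda^2)}$. A case study on a cycle shows that neither constant can be reduced further.
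\end{abstract}

A reinforcement learning (RL) agent evaluates its behavior through the cost signals it receives, so an adversary who alters those signals also alters what the agent learns. A basic security question is how much damage an alteration of a given size can do. \citet{huang2020} answer it for temporal difference (TD) learning with linear approximation. Their main theorem bounds the displacement of the TD($\lambda$) estimate by a multiple of the attack that does not involve $\lambda$. It then bounds the total error by this displacement plus a multiple of the best error that the features allow. (Their chapter also presents results on $Q$-learning from \citet{huang2019}, which we do not revisit.)

The closest earlier work is the contraction analysis of \citet{tsitsiklis1997}, who show that the projected multistep Bellman operator contracts with modulus $\alpha(1-\lambda)/(1-\alpha\lambda)$ and deduce an error bound in the absence of attacks. Huang and Zhu quote the Pythagorean refinement of that bound, which is attributed to Papavassiliou (see \citealp{tagorti2014}), and use the same modulus to treat the attack. The contraction route is also the one taken in later accounts (e.g., \citealp{bhandari2018,rawat2026}). Another line of work obtains sharper bounds that depend on the particular chain and features (see \citealp{yu2010,scherrer2010,mou2020}). A third studies TD learning when a fraction of the rewards is corrupted (see \citealp{maity2025}).

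In this paper, we do not estimate the multistep operator. We keep track of the residual that the projection discards, and this turns the TD($\lambda$) equation into an identity involving one transition of the chain. Taking norms in the identity bounds the effect of the attack. Taking squared norms bounds the approximation error, with a constant that is smaller than the classical one for every $0<\lambda<1$. We are not aware of an earlier appearance of this constant.

Sec.~\ref{sec:td} recalls TD learning, and Sec.~\ref{sec:attack} describes the attack. Sec.~\ref{sec:main} contains the proof and compares it with the contraction argument. Sec.~\ref{sec:case}, which the proof does not need, shows that the constants are optimal. Sec.~\ref{sec:conc} concludes.

\section{Introduction of TD Learning}\label{sec:td}

Fix a policy $\mu$ in a Markov decision process with $n$ states and discount factor $\alpha\in(0,1)$. Let $P=[p_{ij}]$ be the transition matrix under $\mu$, and let $g\in\mathbb R^n$ be the vector of expected one-stage costs. The cost-to-go vector $J^\mu$ is the solution of Bellman's equation
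\begin{equation}\label{eq:bellman}
J^\mu=g+\alpha PJ^\mu .
\end{equation}
As usual, the chain is assumed to have a stationary distribution $d$ with positive entries. Put $D=\operatorname{diag}(d)$, $\ip{x}{y}=x'Dy$ and $\nD{x}^2=\ip{x}{x}$. Orthogonality always refers to this inner product. The only property of $P$ that we need is the standard inequality
\begin{equation}\label{eq:P}
\nD{Px}^2=\sum_i d(i)\Big(\sum_j p_{ij}x(j)\Big)^2\le\sum_{i,j}d(i)p_{ij}x(j)^2=\nD{x}^2 ,
\end{equation}
which follows from convexity and stationarity.

The agent approximates $J^\mu$ by $\Phi r$, where $\Phi$ is an $n\times K$ matrix with linearly independent columns and rows $\phi'(i)$. Let $\mathcal F$ be the column space of $\Phi$, and let $\Pi$ be the orthogonal projection onto $\mathcal F$. Given $\lambda\in[0,1]$, a trajectory $i_0,i_1,\dots$ and cost signals $g_0,g_1,\dots$, the TD($\lambda$) algorithm is
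\[
z_t=\alpha\lambda z_{t-1}+\phi(i_t),\qquad
r_{t+1}=r_t+\gamma_t\big(g_t+\alpha\phi'(i_{t+1})r_t-\phi'(i_t)r_t\big)z_t ,
\]
with $z_{-1}=0$. The \emph{TD($\lambda$) estimate} is $\Phi r^*$, where $r^*$ solves $Ar+b=0$ with
\[
A=\Phi'D(M-I)\Phi,\qquad b=\Phi'DRg,
\]
\[
R=\sum_{m\ge0}(\alpha\lambda P)^m=(I-\alpha\lambda P)^{-1},\qquad
M=(1-\lambda)\sum_{m\ge0}\lambda^m(\alpha P)^{m+1}=I+R(\alpha P-I).
\]
The existence and uniqueness of $r^*$ will come out of our proof.

The name is justified by the convergence theorem of \citet{tsitsiklis1997}. If the chain is irreducible and aperiodic, and the stepsizes are deterministic, positive and nonincreasing with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then for any cost function on the transitions, $r_t$ converges almost surely to the solution of $Ar+b=0$. The theorem of Huang and Zhu is an inequality between solutions of such linear systems, and its proof below makes no use of this convergence result.

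\section{Security Problem of TD Learning}\label{sec:attack}

The adversary leaves the states and controls untouched and replaces each cost signal $g_t$ by a signal $\tilde g_t$. We adopt the attack model of \citet{huang2020}.

\begin{definition}[Stealthy Attacks]
An attack is stealthy if $\tilde g_t$ is a fixed function of the current state, the control and the next state.
\end{definition}

Under such an attack the agent runs ordinary TD($\lambda$) on the same chain with another cost function. Let $\tilde g\in\mathbb R^n$ be the vector of expected falsified costs under $\mu$, and call $\eta=\tilde g-g$ the \emph{manipulation}. The true and the manipulated parameters satisfy
\begin{equation}\label{eq:systems}
Ar^*+\Phi'DRg=0,\qquad A\tilde r^*+\Phi'DR\tilde g=0 .
\end{equation}
We want to know how far $\Phi\tilde r^*$ can lie from $\Phi r^*$ and from $J^\mu$.

\section{TD Learning with Manipulated Cost Signals}\label{sec:main}

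We first rewrite the TD($\lambda$) equation for an arbitrary cost vector $c$.

\begin{lemma}[One-Step Identity]\label{lem:one}
We have $Ar+\Phi'DRc=0$ if and only if there is a vector $u\perp\mathcal F$ such that
\begin{equation}\label{eq:one}
\Phi r+u=c+\alpha P(\Phi r+\lambda u).
\end{equation}
\end{lemma}

\begin{proof}
Solving \eqref{eq:one} for $u$ gives $u=R\big(c+(\alpha P-I)\Phi r\big)$. For this vector, $\Phi'Du=Ar+\Phi'DRc$.
\end{proof}

The next theorem is that of Huang and Zhu with a better constant. Their statement has
\[
B_\lambda=\frac{1-\alpha\lambda}{\sqrt{(1-\alpha)(1+\alpha-2\alpha\lambda)}}
\qquad\text{where ours has}\qquad
C_\lambda=\frac{1-\alpha^2\lambda}{\sqrt{(1-\alpha^2)(1-\alpha^2\lambda^2)}} .
\]
Factoring differences of squares shows that
\begin{equation}\label{eq:constants}
B_\lambda^{-2}=1-\Big(\frac{\alpha(1-\lambda)}{1-\alpha\lambda}\Big)^2,\qquad
C_\lambda^{-2}=1-\Big(\frac{\alpha(1-\lambda)}{1-\alpha^2\lambda}\Big)^2 .
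\end{equation}
Hence $C_\lambda\le B_\lambda$, and the inequality is strict for $0<\lambda<1$.

\begin{theorem}\label{thm:main}
For every $\lambda\in[0,1]$ and every manipulation $\eta$, the systems \eqref{eq:systems} have unique solutions, and
\begin{align}
\nD{\Phi\tilde r^*-\Phi r^*}&\le\frac{1}{1-\alpha}\nD{\eta},\label{eq:shift}\\
\nD{\Phi\tilde r^*-J^\mu}&\le\frac{1}{1-\alpha}\nD{\eta}+C_\lambda\nD{(\Pi-I)J^\mu}.\label{eq:total}
\end{align}
\end{theorem}

\begin{proof}
Suppose that $Ar+\Phi'DRc=0$. Put $x=\Phi r$ and take $u$ from Lemma~\ref{lem:one}. Since $x\perp u$, the norm $\nD{x+tu}$ is nondecreasing in $t\ge0$. Together with \eqref{eq:one} and \eqref{eq:P}, this gives
\[
\nD{x}\le\nD{x+\lambda u}\le\nD{x+u}\le\nD{c}+\alpha\nD{x+\lambda u}.
\]
Thus $\nD{x+\lambda u}$, and with it $\nD{x}$, is at most $\nD{c}/(1-\alpha)$. The case $c=0$ shows that $A$ is invertible. The case $c=\eta$, $r=\tilde r^*-r^*$ is \eqref{eq:shift}.

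Now take the vector $u$ that belongs to $c=g$ and $r=r^*$. Put $e=\Phi r^*-J^\mu$ and $\varepsilon=\nD{(\Pi-I)J^\mu}$. Subtracting \eqref{eq:bellman} from \eqref{eq:one} gives $e+u=\alpha P(e+\lambda u)$. Since $u\perp\mathcal F$, we also have $\ip{e}{u}=\ip{(\Pi-I)J^\mu}{u}\ge-\varepsilon\nD{u}$. Hence, by \eqref{eq:P},
\begin{align*}
0&\ge\nD{e+u}^2-\alpha^2\nD{e+\lambda u}^2\\
&\ge(1-\alpha^2\lambda^2)\nD{u}^2-2(1-\alpha^2\lambda)\,\varepsilon\nD{u}+(1-\alpha^2)\nD{e}^2 .
\end{align*}
The last line is a quadratic in $\nD{u}$ with positive leading coefficient. It takes a nonpositive value, so its discriminant is nonnegative. This says exactly that $\nD{e}\le C_\lambda\varepsilon$, and \eqref{eq:total} follows from \eqref{eq:shift} by the triangle inequality.
\end{proof}

The proof shows why $\lambda$ is absent from \eqref{eq:shift}. In \eqref{eq:one}, its only role is to shrink a component orthogonal to the features, which cannot increase a norm.

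\begin{remark}[Origin of the identity]
The vector $\Phi r+u$ is the expected $\lambda$-return, and \eqref{eq:one} is the expectation of the familiar recursion for that return (see \citealp{watkins1989}; \citealp[Ch.~12]{sutton2018}). The condition $u\perp\mathcal F$ is the Galerkin orthogonality of TD methods (see \citealp{yu2010}). The discriminant step is the one used in standard proofs of Kantorovich's inequality. Our contribution is to estimate directly in the recursion, without first unrolling it.
\end{remark}

\begin{remark}[Comparison with the contraction argument]
The shortest earlier route that we know has five steps.
\begin{enumerate}
\item Rewrite the linear system as the projected equation $x=\Pi(Mx+Rc)$.
\item Estimate the series for $M$ term by term to get $\nD{M}\le\beta:=\alpha(1-\lambda)/(1-\alpha\lambda)$.
\item Estimate the series for $R$ to get $\nD{R}\le1/(1-\alpha\lambda)$.
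\item Deduce $\nD{(I-\Pi M)^{-1}}\le(1-\alpha\lambda)/(1-\alpha)$, as in \citet{tagorti2014}, and cancel the factor $1-\alpha\lambda$ against step~3 to obtain \eqref{eq:shift}.
\item Verify the multistep equation $J^\mu=MJ^\mu+Rg$, and combine it with step~2 and the Pythagorean theorem to obtain the factor $B_\lambda=(1-\beta^2)^{-1/2}$.
\end{enumerate}
Lemma~\ref{lem:one} takes the place of step~1. We need none of the three operator bounds in steps 2--4, nor the multistep equation in step~5. Each of our two estimates applies \eqref{eq:P} once, to one vector.

The proof in the arXiv version of \citet{huang2020} is a form of this route in which the result of step~5 is quoted. It cancels $\Phi'D$ from the linear system, which amounts to setting $u=0$ and is not valid in general when $K<n$. Inserting $\Pi$ as in step~1, and reading the subsequent equality of norms as an inequality, repairs that proof. Our comparison is with the repaired version.
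\end{remark}

\section{Case Study}\label{sec:case}

We now show that both constants in Theorem~\ref{thm:main} are optimal for every $\alpha$ and $\lambda$.

For the first constant, take any chain and any features whose span contains the all-ones vector $\mathbf 1$. Let $g=0$ and $\eta=\mathbf 1$, so that $J^\mu=\Phi r^*=0$. Lemma~\ref{lem:one} with $u=0$ gives $\Phi\tilde r^*=\mathbf 1/(1-\alpha)$. Thus \eqref{eq:shift} and \eqref{eq:total} hold with equality.

For the second constant, let $\eta=0$ and consider a walk on the cycle $\mathbb Z/n\mathbb Z$. It stays in place with probability $1/n$ and otherwise moves from $k$ to $k+1$. This chain is irreducible and aperiodic, and $d$ is uniform. Choose an integer $m$ with $0<m<n/2$, and put
\[
\zeta=\exp(2\pi\mathrm i m/n),\qquad \omega=\tfrac1n+\big(1-\tfrac1n\big)\zeta,\qquad
f_v(k)=\sqrt2\,\operatorname{Re}(v\zeta^k)\quad(v\in\mathbb C).
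\]
Then $Pf_v=f_{\omega v}$, and $\ip{f_v}{f_w}=\operatorname{Re}(v\bar w)$ because $\zeta^2\ne1$.

Let $p=1-\alpha\lambda\omega$ and $q=1-\alpha\omega$. Take the cost $g=f_{pq}$ and the single feature $\Phi=f_{\mathrm iq}$. Bellman's equation gives $J^\mu=f_p$. The vector $u=f_q$ is orthogonal to the feature and satisfies $u=g+\alpha\lambda Pu$, so $r^*=0$ by Lemma~\ref{lem:one}. Since $f_q$ and $f_{\mathrm iq}$ form an orthogonal basis of a plane containing $f_p$, we obtain
\[
\nD{\Phi r^*-J^\mu}=|p|,\qquad \nD{(\Pi-I)J^\mu}=\frac{|\operatorname{Re}(p\bar q)|}{|q|}.
\]

Put $a=1+\alpha^2\lambda$ and define $\theta\in(0,\pi/2)$ by $a\cos\theta=\alpha(1+\lambda)$. This is possible because
\[
a^2-\alpha^2(1+\lambda)^2=(1-\alpha^2)(1-\alpha^2\lambda^2)>0,
\]
and this quantity then equals $a^2\sin^2\theta$. Let $n\to\infty$ with $2\pi m/n\to\theta$. Then $\omega\to\exp(\mathrm i\theta)$ and $p\bar q\to a\sin^2\theta+\mathrm i\,\alpha(1-\lambda)\sin\theta$. Therefore
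\[
\frac{\nD{\Phi r^*-J^\mu}^2}{\nD{(\Pi-I)J^\mu}^2}
=\frac{|p\bar q|^2}{(\operatorname{Re}(p\bar q))^2}
\longrightarrow 1+\frac{\alpha^2(1-\lambda)^2}{(1-\alpha^2)(1-\alpha^2\lambda^2)}=C_\lambda^2 .
\]
So no smaller constant depending only on $\alpha$ and $\lambda$ can replace $C_\lambda$, even with one feature. For instance, when $\alpha=0.9$ and $\lambda=0.5$, the worst-case factor is $C_\lambda\approx1.53$, whereas $B_\lambda\approx1.74$.

\section{Conclusion}\label{sec:conc}

We have proved the bounds of Huang and Zhu on stealthy attacks from a one-step identity and the nonexpansiveness of the transition matrix. The same argument shows that the TD($\lambda$) equation has a unique solution and gives the optimal approximation factor. It relies on sampling from the stationary distribution through \eqref{eq:P}. A natural next question is whether the identity is equally useful for attacks on off-policy learning, where that inequality can fail.

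\end{document}
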